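# STATISTICAL CHARACTERIZATION OF SEQUENCES LEARNABLE IN PROBABILISTIC POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

We write $X=\{0,1\}$. The sets $X^n$, $X^*$, $X^\infty$ consist of the words of length $n$, of all words, and of the infinite sequences. The empty word is $\Lambda$, and $x^i$ is the initial segment of $x$ of length $i$. Logarithms are binary, $\forall^\infty n$ means "for all but finitely many $n$", and $[t]:=\min(1,\max(0,t))$.

We begin informally. Daley [4] asked which sequences admit a best way of describing all their initial segments. Fuchs [6] called them learnable and proved that they are the sequences which are Schnorr random for some recursive probability measure; see also [16]. His proof turns descriptions into a measure by summing over all descriptions, which takes at least exponential time. It leaves open whether a best *efficient* compression must come from an *efficient* forecast of the next symbol.

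One would expect a negative answer. If $f$ is one-way, the word $f(w)w$ is easy to compress and hard to forecast. Mazor, Morgan and Pass [13] proved that efficient codings of distributions can in general be turned into efficient forecasters, approximately, if and only if there are no infinitely-often one-way functions. A related separation for infinite sequences is in [14]. Unconditional conversions are known for restricted kinds of codings [3], [11], [13].

We prove that the characterization nevertheless holds in probabilistic polynomial time, at logarithmic precision and without any unproved assumption:

*A sequence has a best feasible coding if and only if it is feasibly random for some feasible measure* (Theorem 2).

Here encoder and decoder share their coins. "Best" means that no rival saves more than $c\log n$ bits of expected length, with $c$ independent of the rival. "Random" means that no gambler, even one who is told $n$ in advance, multiplies his capital by more than a fixed power of $n$ in $n$ rounds. No distribution of the data is assumed, and nothing is required of the coding's quality outside the one sequence.

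The example $f(w)w$ is no obstacle because a best coding must be best on *all* long initial segments. From any feasible coding we construct a forecaster and a second coding. On every word, either the forecaster does about as well as the given coding, or the second coding beats the given one on an initial segment (Theorem 1). Theorems 3 and 4 show that, if suitable one-way functions exist, we can give up neither the logarithmic precision nor the efficient encoder.

We turn to the definitions. A real function $F$ on words, or on tuples of words, is **feasible** iff

(1) some probabilistic algorithm, given $x$ and $k$, computes $F(x)$ within $1/k$ with probability at least $1-2^{-k}$, in time polynomial in $|x|+k$.

By sampling, the mean of a polynomially bounded feasible function over the output of a probabilistic polynomial time algorithm is feasible. By a union bound, one string of coins gives good estimates for all $x\in X^n$ simultaneously, except with probability $2^{-n}$.

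A **feasible coding** $\psi=(E,D)$ consists of two algorithms, running in time polynomial in $n$, which read the same uniformly random coins $\rho$ and satisfy

(2) $\quad\forall\rho\ \forall x\in X^n:\quad D(\rho,1^n,E(\rho,x))=x\quad\text{and}\quad |E(\rho,x)|\le n+1.$

We impose no monotonicity, since self-delimiting descriptions cost only $O(\log n)$ further bits. When we specify an encoder that may fail, it is understood to run the decoder and to send $x$ itself if the description is wrong or longer than $n$. One flag bit tells which case occurred. Thus a failure probability $O(1/n)$ costs $O(1)$ bits on average.

**Notations:**

(3) $\quad L_\psi(x):=\mathbf E_\rho|E(\rho,x)|,\qquad W_\psi(x):=2^{-L_\psi(x)}.$

The function $L_\psi$ is feasible. For each $\rho$ the encoder is injective on $X^n$, so convexity gives

(4) $\quad\sum_{x\in X^n}W_\psi(x)\le n+2.$

Finitely many feasible codings can be merged into one that is within $O(1)$ of their minimum, by sending the shortest description together with its index.

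**Definition:** $z\in X^\infty$ is **feasibly learnable** iff there are a feasible coding $\psi$ and a constant $c$ such that for every feasible coding $\psi'$
$$\forall^\infty n:\quad L_\psi(z^n)\le L_{\psi'}(z^n)+c\log n .$$
We then call $\psi$ a best coding for $z$.

For the statistical side, let $p(x)$ be the probability that a given probabilistic polynomial time algorithm outputs 1 on input $x$. Put $p(1|x):=p(x)$ and $p(0|x):=1-p(x)$. We call $p$ a **feasible measure** if both numbers are at least inverse polynomial in $|x|$. It is a recursive probability measure in the sense of [6], with
$$\bar p(x):=\prod_{i<|x|}p(x_{i+1}|x^i).$$
The function $\log\bar p$ is feasible.

A coding may spend time polynomial in $n$ on the first symbols of $z^n$, so we grant gamblers the same. A **feasible $p$-martingale** is a function $V(x,n)>0$, defined for $|x|\le n$, such that $\log V$ is feasible in $(x,1^n)$, $V(\Lambda,n)=1$, and
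$$V(x,n)=p(0|x)V(x0,n)+p(1|x)V(x1,n)\qquad(|x|<n).$$

**Definition:** $z$ is **feasibly $p$-random** iff there is a constant $c$ such that every feasible $p$-martingale satisfies $\forall^\infty n: V(z^n,n)\le n^c$.

A **test** is a feasible function $a:X^*\to[0,1]$. Let $Q_n$ be probability distributions on $X^n$. We call $z$ **typical** for $(Q_n)$ iff there is a constant $c$ such that for every test $a$

(5) $\quad\forall^\infty n:\quad a(z^n)\ge\tfrac12\ \Rightarrow\ \sum_{x\in X^n}Q_n(x)a(x)\ge n^{-c}.$

All constants $c$ may be taken to be positive integers.

The first step is that a test of small weight improves a coding. Goldberg and Sipser [7] showed how to save $O(\log n)$ bits on the members of a thin polynomial time set. We apply their idea to the code words.

**Lemma.** Let $\psi$ be a feasible coding, $a$ a test and $C\ge4$ an integer. There is a feasible coding $\psi^*$ with the following property. For every $n\ge2$ with $\sum_{x\in X^n}W_\psi(x)a(x)\le n^{-C}$ and every $x\in X^n$ with $a(x)\ge\frac12$,
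$$L_{\psi^*}(x)\le L_\psi(x)-(C-3)\log n+O(1).$$

**Proof:** Let $k\le\ell$ and let $M$ be a uniformly random $(\ell-k)\times k$ matrix over the field with two elements. For $y=y'y''\in X^\ell$ with $|y''|=k$, put $h(y):=y'+My''$.

*Fact 1:* Each value of $h$ has $2^k$ preimages, which are easily listed. For fixed $y\in Y\subseteq X^\ell$, the probability that another member of $Y$ has the value $h(y)$ is at most $2^{k-\ell}|Y|$.

Indeed, two distinct words with equal second parts never collide, and two words with different second parts collide with probability $2^{k-\ell}$.

We may assume $n\ge4$. Put $k:=\lfloor(C-1)\log n\rfloor$. The shared coins supply three independent things:

- rows for $M$;
- coin strings $\rho_1,\dots,\rho_{n^2}$ for $\psi=(E,D)$;
- estimates $\tilde a$ and $\tilde L\in[0,n+1]$ of $a$ and $L_\psi$ on $X^n$.

Except with probability $2^{-n}$, all estimates are correct within $1/8$. Assume this. Then $\ell(x):=\lceil\tilde L(x)\rceil+3$ lies between $L_\psi(x)+2$ and $L_\psi(x)+5$.

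Fix $x$ as in the statement and put $\ell:=\ell(x)$. By Markov's inequality, each $j$ satisfies $|E(\rho_j,x)|<L_\psi(x)+1$ with probability at least $1/(n+2)$. Hence, except with probability $O(1/n)$, there is a first $j$ with $|E(\rho_j,x)|<\ell$. Pad this code word by $10\dots0$ to a word $y\in X^\ell$.

Let $Y$ consist of the padded words $E(\rho_j,x')$ for all $x'\in X^n$ with
$$\tilde a(x')\ge\tfrac38,\qquad \ell(x')=\ell,\qquad |E(\rho_j,x')|<\ell .$$
Membership in $Y$ is decided in polynomial time by decoding and encoding again. Each such $x'$ has $a(x')\ge\frac14$ and $W_\psi(x')\ge2^{-\ell}$, so $|Y|\le4n^{-C}2^\ell$. Since $y\in Y$, this also shows $\ell\ge k$.

The encoder sends $j$ in $\lceil2\log n\rceil$ bits, followed by $h(y)$. The decoder infers $\ell$ from the length and searches the $2^k\le n^{C-1}$ preimages for a member of $Y$. By Fact 1 it recovers $y$, and thus $x$, except with probability $4/n$. The description has at most $L_\psi(x)-(C-3)\log n+O(1)$ bits, and the failures add $O(1)$ to the mean. ∎

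The next theorem is the feasible counterpart of Theorem 1 of [6].

**Theorem 1.**

(a) Let $\psi$ be a feasible coding and $c\ge1$ an integer. There are a feasible measure $p$, a feasible coding $\psi'$ and a constant $d$ such that every word $x$ of length $n\ge2$ satisfies
$$-\log\bar p(x)\ \le\ L_\psi(x)+d\log n+d\sum_{i\in I(x)}\Delta(x^i),$$
where $\Delta:=L_\psi-L_{\psi'}$ and $I(x):=\{\,i\mid 2\le i<n,\ \Delta(x^i)>c\log i\,\}$.

(b) Let $p$ be a feasible measure. There is a feasible coding $\psi$ such that $L_\psi(x)\le-\log\bar p(x)+O(1)$ for all $x$.

**Proof:**

(a) Write $L=L_\psi$ and $W=W_\psi$. Fix a horizon $N\ge4$ and put $\varepsilon:=N^{-c-8}$. For $|x|<N$ and $b\in X$ let
$$r_b(x):=\min\{\,W(xb)/W(x),\ 1/\varepsilon\,\}.$$
Define $v$ and $u$ on the words of length at most $N$ by downward recursion:

(6) $\quad v(x):=\varepsilon+r_0(x)u(x0)+r_1(x)u(x1),\qquad u(x):=1-e^{-v(x)},$

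starting from $v(x):=\varepsilon$ for $|x|=N$. From $v\ge\varepsilon$ and $1-v\le e^{-v}\le1/(1+v)$ we get

(7) $\quad\dfrac\varepsilon2\ \le\ \dfrac v{1+v}\ \le\ u\ \le\ \min(1,v).$

The recursion (6) has exponentially many terms. Its solution can still be estimated quickly.

*Fact 2:* $u(x)$ is feasible as a function of $(x,1^N)$.

Consider a branching process on the words of length at most $N$. Each particle is marked with probability $1-e^{-\varepsilon}$. For $b=0,1$, a particle at a word $x$ with $|x|<N$ has a Poisson number of children at $xb$, with mean $r_b(x)$. All choices are independent.

We claim that $u(x)$ is the probability that a particle at $x$ or one of its descendants is marked. This is clear for $|x|=N$. If it holds for $xb$, then the number of children at $xb$ whose families contain a mark is Poisson with mean $r_b(x)u(xb)$. So the family of a particle at $x$ has no mark with probability $e^{-v(x)}$, as claimed.

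To simulate the process, examine the particles one at a time. Answer 1 at the first mark and 0 if no particle is left. Give up after $k/\varepsilon$ particles. Since each examined particle is marked independently, we give up with probability at most $e^{-k}$.

The means $r_b$ are feasible, because $L$ is feasible and $1/\varepsilon$ is polynomial in $N$. Two Poisson laws differ in total variation by at most the difference of their means. Each of the at most $2k/\varepsilon$ offspring numbers, and each mark, can therefore be drawn in polynomial time with error $\varepsilon/k^2$ in total variation. The answer has mean $u(x)\pm O(1/k)$, and averaging over repetitions proves Fact 2.

*Fact 3:* $\sum_{x\in X^i}W(x)u(x)\le\varepsilon N^3$ for all $i\le N$.

By (6) and (7),
$$W(x)u(x)\le\varepsilon W(x)+W(x0)u(x0)+W(x1)u(x1),$$
where the last two terms are absent for $|x|=N$. Sum over $X^i$, iterate, and use (4). This gives the bound $\varepsilon(N+1)(N+2)\le\varepsilon N^3$.

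From now on the horizon depends on the position. The horizon of a word $x$ with $|x|\ge2$ is the least $N$ among $4,16,256,\dots,2^{2^j},\dots$ that exceeds $|x|$. Then $|x|<N\le|x|^2$. Using this horizon put
$$a(x):=[N u(x)],$$
and put $a(x):=0$ for $|x|<2$. By Fact 2, $a$ is a test. Call $x$ *critical* if $a(x)\ge\frac12$.

*Fact 4:* There is a feasible coding $\psi'$ such that $\Delta=L-L_{\psi'}$ satisfies
$$\Delta(x)\ge L(x)-L(xb)-O(1)\quad\text{for all }x,b,$$
and $\Delta(x)>c\log|x|$ for all sufficiently long critical $x$.

By Fact 3, $\sum_{x\in X^i}W(x)a(x)\le\varepsilon N^4\le i^{-c-4}$. The Lemma, with $C=c+4$, gives a coding that saves $(c+1)\log|x|-O(1)$ bits on critical words. Merge it with the two codings that describe $x$ by the $\psi$-description of $x0$ and of $x1$.

Now we define the forecast. For $|x|\ge2$ let
$$g_b(x):=\frac{r_b(x)\,u(xb)}{v(x)},$$
where all three terms refer to the horizon of $x$. For $|x|<2$ let $g_b(x):=\frac12$. By (6), $g_0+g_1\le1$. Both functions are feasible, by Fact 2 and $v\ge\varepsilon$.

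*Fact 5:* There is a feasible measure $p$ with $\bar p(x)\ge\frac12\prod_{i<|x|}g_{x_{i+1}}(x^i)$.

Put $\gamma:=(|x|+2)^{-2}$. By estimating $g_1(x)$, an algorithm can output 1 with a probability within $\gamma/4$ of $\gamma/2+(1-\gamma)g_1(x)$. Then $p(b|x)\ge\gamma/4+(1-\gamma)g_b(x)$ for both $b$. Fact 5 follows from $\prod_{i\ge0}(1-(i+2)^{-2})=\frac12$.

It remains to bound this product for a word $x$ of length $n$. Consider the steps $i$ with a given horizon $N$. They run from $s=\sqrt N$ to $t-1$, where $t=\min(n,N)$. Write $r_i,u_i,v_i,L_i$ for $r_{x_{i+1}}(x^i),u(x^i),v(x^i),L(x^i)$, the first three taken with this horizon. By (7),

(8) $\quad\displaystyle\prod_{i=s}^{t-1}\frac{r_iu_{i+1}}{v_i}=\frac{u_t}{u_s}\prod_{i=s}^{t-1}\frac{r_iu_i}{v_i}\ \ge\ \frac\varepsilon2\prod_{i=s}^{t-1}\frac{r_i}{1+v_i}.$

Suppose $x^i$ is not critical. Then $u_i<1/(2N)$, and (7) gives $v_i\le u_i/(1-u_i)<1/N$. From $r_i\varepsilon/2\le r_iu_{i+1}\le v_i$ we get $r_i<1/\varepsilon$. Hence $r_i=W(x^{i+1})/W(x^i)$, and
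$$-\log\frac{r_i}{1+v_i}\le L_{i+1}-L_i+\frac2N .$$

Suppose $x^i$ is critical. We always have $1+v_i\le4/\varepsilon$ and $-\log r_i\le\max(L_{i+1}-L_i,0)$. Therefore
$$-\log\frac{r_i}{1+v_i}\le L_{i+1}-L_i+\max(L_i-L_{i+1},0)+\log\frac4\varepsilon .$$
Here $\log(4/\varepsilon)=O(\log i)$. If $i$ exceeds a constant, Fact 4 shows that $i\in I(x)$ and that the last two terms together are $O(\Delta(x^i))$. The smaller $i$ contribute $O(1)$ altogether.

Now add over all steps. The differences $L_{i+1}-L_i$ sum to at most $L(x)$. For each horizon, the factor $\varepsilon/2$ in (8) and the terms $2/N$ cost at most $\log(2/\varepsilon)+2=O(\log N)$. The numbers $\log N$ double from one horizon to the next, and the last is at most $2\log n$. So these costs total $O(\log n)$. With Fact 5 this proves (a).

(b) This is the interval coding of [6], run on estimates; compare [8]. Let $n\ge2$, and let $1/t$ be an inverse polynomial lower bound for all $p(b|x')$ with $|x'|<n$. Encoder and decoder use the shared coins to estimate each $p(x')$ within $1/(nt)$ by a rational in $[1/t,1-1/t]$.

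For every choice of coins the estimates define a distribution $\tilde p$ on $X^n$. Except with probability $2^{-n}$,
$$\tilde p(x)\ge(1-1/n)^n\,\bar p(x)\ge\bar p(x)/4 .$$
Divide $[0,1)$ lexicographically into intervals of lengths $\tilde p(x)$. The interval of $x$ contains a dyadic interval whose name has at most $-\log\tilde p(x)+2$ bits. This name is computed from $x$, and $x$ from the name, in $n$ subdivision steps. ∎

Where the bound $1/\varepsilon$ is inactive, $g_b(x)$ is proportional to $W(xb)u(xb)$. Without the factor $u$ this is the heuristic rule of [5], whose errors can add up linearly [13].

The idea of sharpening rough weights on a tree is due to Sinclair and Jerrum [17]. They start from numbers that approximate the true subtree weights within a polynomial factor at every node. See [18] for compression of self-reducible sets, [15] for weights that are good on average, and [1] for searching a tree with a population of particles. In our situation $W$ need not approximate any measure. The mark probability $u$ replaces the subtree weight: it can be estimated at every node, and wherever it is large the coding can be improved.

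**Theorem 2.** (Statistical characterization of feasibly learnable sequences)

For $z\in X^\infty$ these statements are equivalent.

(a) $z$ is feasibly learnable.

(b) $z$ is feasibly $p$-random for some feasible measure $p$.

(c) $z$ is typical for $\bar p$, for some feasible measure $p$.

The same measures serve in (b) and (c). For each of them and each best coding $\psi$,
$$L_\psi(z^n)=-\log\bar p(z^n)\pm O(\log n).$$

**Proof:**

"(a) ⇒ (c)": Let $\psi$ be best for $z$ with constant $c$. Take $p$ and $\psi'$ from Theorem 1(a). Only finitely many $i$ satisfy $\Delta(z^i)>c\log i$. So there is an integer $d'$ with

(9) $\quad-\log\bar p(z^n)\le L_\psi(z^n)+d'\log n\qquad(n\ge2).$

Given a test $a$, define for $x\in X^n$
$$a'(x):=\min\{\,a(x),\ [L_\psi(x)+\log\bar p(x)+d'\log n+1]\,\}.$$
This is a test, and $a'(z^n)=a(z^n)$ by (9). If $a'(x)>0$ then $W_\psi(x)\le2n^{d'}\bar p(x)$. Hence
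$$\sum_{X^n}W_\psi a'\le2n^{d'}\sum_{X^n}\bar p\,a .$$
Suppose that $a(z^n)\ge\frac12$ and $\sum_{X^n}\bar p\,a<n^{-c-d'-5}$ for infinitely many $n$. At these lengths the Lemma applies to $a'$ with $C=c+4$. One feasible coding then saves $(c+1)\log n-O(1)$ bits on $z^n$ infinitely often, contrary to the choice of $c$. So (5) holds with the constant $c+d'+5$, which does not depend on $a$.

"(c) ⇒ (a)": Let $c$ be the constant of (5), and let $\psi'$ be any feasible coding. Consider the test
$$a(x):=[-\log\bar p(x)-L_{\psi'}(x)-(c+2)\log n+1]\qquad(x\in X^n).$$
If $a(x)>0$ then $\bar p(x)\le2n^{-c-2}W_{\psi'}(x)$. By (4), $\sum_{X^n}\bar p\,a<n^{-c}$ for large $n$. Therefore
$$\forall^\infty n:\quad L_{\psi'}(z^n)\ge-\log\bar p(z^n)-(c+2)\log n .$$
The coding of Theorem 1(b) is thus best for $z$, with constant $c+3$. The same two bounds give the last assertion of the theorem.

"(c) ⇒ (b)": Given a feasible $p$-martingale $V$, put $a(x):=[\log V(x,n)-(c+1)\log n+1]$ on $X^n$. Since $\sum_{X^n}\bar p(x)V(x,n)=1$, Markov's inequality gives $\sum_{X^n}\bar p\,a\le2n^{-c-1}$. By (5), $\forall^\infty n: V(z^n,n)\le n^{c+1}$.

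"(b) ⇒ (c)": Let $c$ be the constant of (b) and let $a$ be a test. Let $A(x,n)$ be the mean of $a$ when $x$ is continued to length $n$ according to $p$. This function is feasible, so
$$V(x,n):=\frac{A(x,n)+n^{-c-1}}{A(\Lambda,n)+n^{-c-1}}$$
is a feasible $p$-martingale. If $n\ge4$, $V(z^n,n)\le n^c$ and $a(z^n)\ge\frac12$, then
$$A(\Lambda,n)\ge\tfrac12n^{-c}-n^{-c-1}\ge n^{-c-1}.\qquad ∎$$

The result carries over from single sequences to sources. Let $P$ be any probability measure on $X^\infty$, recursive or not, and write $P(x)$ for $P(xX^\infty)$. If a function $L$ satisfies $\sum_{X^n}2^{-L}\le n+2$, then for $P$-almost all $z$

(10) $\quad\forall^\infty n:\quad L(z^n)\ge-\log P(z^n)-3\log n .$

This is Barron's inequality. It holds because the probabilities of failure are at most $(n+2)/n^3$, and these are summable.

**Corollary.** For every probability measure $P$ on $X^\infty$ these statements are equivalent.

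(a) There are a feasible coding $\psi$ and a constant $c$ such that almost surely $\forall^\infty n: L_\psi(z^n)\le-\log P(z^n)+c\log n$.

(b) There are a feasible measure $p$ and a constant $c$ such that almost surely $\forall^\infty n: -\log\bar p(z^n)\le-\log P(z^n)+c\log n$.

**Proof:** Assume (a) and apply Theorem 1(a) with $c+3$. By (10) for $L_{\psi'}$, the sum over $I(z^n)$ is almost surely bounded. This gives (b). The converse is Theorem 1(b). ∎

We now examine the hypotheses of Theorem 2. Let $f$ be a length-preserving polynomial time function. Let $k(i)$ be nondecreasing and computable in time polynomial in $i$, with $1\le k(i)\le i$. Choose $w_i\in X^{k(i)}$ uniformly and independently, and let $P$ be the law of

(11) $\quad z=f(w_1)w_1\,f(w_2)w_2\,f(w_3)w_3\dots$

Let $n_i$ be the position where the $i$-th block $f(w_i)w_i$ ends, with $n_0=0$. Let $\psi_0$ be the coding which lists the $w_i$ of the complete blocks and then copies the unfinished block. It satisfies

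(12) $\quad L_{\psi_0}(z^n)\le-\log P(z^n)+2k(n)+1,$

and the term $2k(n)$ can be omitted for $n=n_i$.

For a feasible measure $p$ put $\lambda_i:=\bar p(z^{n_i})/P(z^{n_i})$ and $\theta_i:=\lambda_i/\lambda_{i-1}$.

*Fact 6:* An algorithm running in time polynomial in $i$ inverts $f$ on a uniform input from $X^{k(i)}$ with probability at least $(\mathbf E\sqrt{\theta_i})^2$.

Given $y$, the algorithm samples the first $i-1$ blocks $x$, and lets $p$ continue $xy$ by $k=k(i)$ symbols. Fix $x$, and let $s(y)$ be the probability that these symbols form a preimage of $y$. Write $p(y|x):=\bar p(xy)/\bar p(x)$. Two applications of the Cauchy–Schwarz inequality give
$$\mathbf E(\sqrt{\theta_i}\mid x)=\sum_y\sum_{w\in f^{-1}(y)}\sqrt{2^{-k}p(y|x)p(w|xy)}\le\sum_y\sqrt{p(y|x)\,2^{-k}|f^{-1}(y)|\,s(y)}\le\Big(\sum_y2^{-k}|f^{-1}(y)|\,s(y)\Big)^{1/2}.$$
The last sum is the probability of success given $x$. Averaging over $x$ proves Fact 6.

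**Theorem 3.** Assume $\log i\le k(i)\le i^{1/3}$ for large $i$. Assume that every probabilistic algorithm running in time polynomial in $i$ inverts $f$ on $X^{k(i)}$ with probability $i^{-\omega(1)}$. Then almost every sequence (11) has both of these properties.

(a) For every feasible coding $\psi'$: $\ \forall^\infty n: L_{\psi_0}(z^n)\le L_{\psi'}(z^n)+6k(n)$.

(b) For every feasible measure $p$ and infinitely many $n$: $\ -\log\bar p(z^n)\ge L_{\psi_0}(z^n)+n/(3k(n))$.

**Proof:** There are only countably many feasible codings and measures. Part (a) follows from (10) and (12).

By Fact 6, $\Pr[\theta_i\ge\frac12]\le\sqrt2\,\mathbf E\sqrt{\theta_i}$ is summable. So almost surely $-\log\lambda_i\ge i-O(1)$. Since $i\ge n_i/(2k(n_i))$, part (b) follows from (12) at the lengths $n_i$. ∎

An ordinary one-way function satisfies the hypothesis with $k(i)=\lfloor i^{1/m}\rfloor$ for every $m\ge3$. Suppose instead that, for some $\alpha>0$ and all large $k$, circuits of size $2^{\alpha k}$ invert $f$ with probability at most $2^{-\alpha k}$. Then every $k$ as above with $k(i)/\log i\to\infty$ is allowed. Under that assumption $\log n$ is the largest order of tolerance at which a best coding must have a matching measure.

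Fuchs also defines learnability by a best running time, which restricts only the decoder. To treat this version, call a polynomial time algorithm $D(\rho,1^n,y)$ with values in $X^n$ a **feasible operator** if, for each $\rho$, every $x\in X^n$ is the value at some $y$ with $|y|\le n+1$. Let $K_D(x)$ be the mean over $\rho$ of the least such $|y|$. Inequality (4) holds for $2^{-K_D}$. A best operator for $z$ is defined like a best coding.

Schnorr and Fuchs [16] proved that total effective transformations preserve learnability. Call $F:X^\infty\to X^\infty$ a **feasible transformation** if $F(z)^n$ is computable in polynomial time from $z^{t(n)}$, for some increasing polynomial $t$.

Finally, $f$ is **infinitely-often one-way** if no probabilistic polynomial time algorithm inverts it with inverse polynomial probability at all large input lengths.

**Theorem 4.** These statements are equivalent.

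(a) There is no infinitely-often one-way function.

(b) Every sequence that has a best feasible operator is feasibly learnable.

(c) Feasible transformations preserve feasible learnability.

**Proof:**

"(a) ⇒ (b), (c)": We use the theorem of Impagliazzo and Luby [9]; see also [13]. It states that under (a), for every polynomial time sampler $S(1^n)\in X^n$ and every constant $e$, there is a probabilistic polynomial time next-symbol algorithm with the following property. When it is given $1^n$ and run for $n$ steps, its output is within $n^{-e}$ of $S(1^n)$ in total variation, for all large $n$.

Let $z$ be typical for the laws of $S(1^n)$, with constant $c$. Take $e=c+1$, and replace each forecast by a fair coin with a probability between $n^{-c-3}$ and $n^{-c-2}$. Then $z$ is typical, with constant $c+1$, for the resulting distributions. The proofs of Theorem 1(b) and of "(c) ⇒ (a)" in Theorem 2 work at each length separately, so they allow forecasts that depend on $1^n$. Hence every sequence that is typical for a sampler is feasibly learnable.

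If $z$ is feasibly learnable, it is typical for some $\bar p$ by Theorem 2. Composing tests with $F$ shows that $F(z)$ is typical for the sampler which draws $t(n)$ symbols from $p$ and applies $F$. This proves (c).

For (b) we use an argument of the kind found in [2] and [10]. Let $D$ be a best operator for $z$, with constant $c$. Let $S$ choose $\rho$, then a length $\ell\le n+1$ (each with probability at least $1/(2n+4)$), then a uniform $y\in X^\ell$, and output $D(\rho,1^n,y)$. We show that $z$ is typical for $S$ with constant $c+3$.

Let $a$ be a test and put $k:=\lfloor(c+1)\log n\rfloor$. Define an operator $D'$ which reads its input as a value of $h$. It searches the $2^k$ preimages for a $y$ with $\tilde a(D(\rho,1^n,y))\ge\frac38$ and outputs $D(\rho,1^n,y)$. As before, $\tilde a$ estimates $a$ within $1/8$, and a flag bit allows literal descriptions.

Suppose $a(z^n)\ge\frac12$ and $\mathbf E\,a(S(1^n))<n^{-c-3}$. Then
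$$\beta(\rho):=\sum_{\ell\le n+1}2^{-\ell}\,\big|\{y\in X^\ell\mid a(D(\rho,1^n,y))\ge\tfrac14\}\big|$$
has mean $O(n^{-c-2})$. Let $y$ be a shortest description of $z^n$ under $\rho$. If $|y|<k$ then $2^k\beta(\rho)\ge1$. Otherwise, if the estimates are correct, Fact 1 shows that $h(y)$ describes $z^n$ under $D'$ except with probability $2^k\beta(\rho)$.

The total probability of failure is therefore $O(1/n)$, and $K_{D'}(z^n)\le K_D(z^n)-k+O(1)$. As $D$ is best, this happens for only finitely many $n$.

"(b) ⇒ (a)" and "(c) ⇒ (a)": Let $f$ be infinitely-often one-way, and take $k(i)=i$ in (11). The sequence $z$ is the image of a uniformly random sequence under a feasible transformation $F$, with $t(n)=n^2$. By (10), the literal coding is best for almost every uniformly random sequence.

Almost every $z$ also has a best operator, by the coding argument of [12]. Let the coins choose a random affine map $G_\ell:X^\ell\to X^{t(n)}$ for each $\ell\le n$, and let $y$ describe the word of length $n$ that $F$ computes from $G_{|y|}(y)$. The values of $G_\ell$ are pairwise independent. If $\ell=\lceil\log(n/P(x))\rceil\le n$, Chebyshev's inequality shows that $x$ has a description of length $\ell$ except with probability $1/n$. With literal descriptions added, we get $K_D(x)\le-\log P(x)+\log n+O(1)$. By (10) this operator is almost surely best.

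It remains to show that $z$ is almost surely not feasibly learnable. Otherwise Theorem 2, (12) and countability give one feasible measure $p$ and one constant $e$ such that, with positive probability, $\lambda_i\ge i^{-e}$ for all large $i$. Since $\mathbf E\lambda_i\le1$, almost surely $\lambda_i\le i^2$ for all large $i$. Hence there is $\delta>0$ with $\Pr[\theta_i\ge i^{-e-2}]\ge\delta$ for all large $i$. By Fact 6, $f$ is inverted with probability at least $\delta^2i^{-e-2}$ at all large lengths $i$. This is a contradiction. ∎

The two definitions of learnability, which agree for recursive procedures, thus behave differently in probabilistic polynomial time. A best operator always yields a feasible measure exactly when there are no infinitely-often one-way functions. A best coding yields one in any case, and programs for the measure are obtained effectively from programs for the coding and the constant $c$.

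Our tolerance $c\log n$ is coarser than the arbitrarily slow growth functions of [6], and our constructions use coins. We make no claim for finer tolerances or for deterministic polynomial time.
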